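\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the convergence rates of universal mirror prox, with and without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klimza, Gasnikov, Stonyakin and Alkousa proposed a universal proximal mirror method for monotone variational inequalities with H\"older continuous operators, and stated its convergence rates for exact and for noisy oracles. We give a short proof of both rates, for the same method and with smaller constants. The proof follows one quantity, the accumulated error $S_k$ of the extragradient steps, which satisfies a recursion of the form $S_{k+1}\le\max\{S_k,C\}+\delta_k$. H\"older continuity and noise each enter this recursion through one use of the inequality of arithmetic and geometric means. All exponents $\nu\in[0,1]$ are treated at once.
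\end{abstract}

\noindent\textbf{Keywords:} variational inequality, H\"older continuity, universal method, mirror prox, stochastic oracle.

\section{Introduction}

Monotone variational inequalities (VIs) give a common description of convex minimization, convex--concave saddle point problems and many equilibrium models \cite{FP}. A basic tool for solving them is the extragradient method of Korpelevich \cite{Korp}. Nemirovski \cite{Nem} extended it to the Mirror Prox algorithm and obtained the rate $O(N^{-(1+\nu)/2})$ after $N$ steps for operators that are H\"older continuous with exponent $\nu$. A stochastic version was analyzed in \cite{JNT}. In these results the stepsize depends on the constants of the problem.

Universal methods, in the sense of Nesterov \cite{Nes}, do not need these constants. For VIs, a universal method with a line search was given in \cite{Ston}. Methods of AdaGrad type that adapt to noise and to the smooth and non-smooth regimes were given in \cite{BL,EN}.

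Building on the stepsize rule of \cite{RKWAC}, Klimza, Gasnikov, Stonyakin and Alkousa \cite{KGSA} introduced the Universal Mirror Proximal method (UMP). Let $D$ bound the diameter of the feasible set, let $H_\nu$ be the H\"older constant, $\sigma^2$ the variance of the oracle, and $L_0$ the initial inverse stepsize. For $\nu\in(0,1)$ and the average $\widehat w$ of the iterates $w_0,\dots,w_k$, Theorems 1 and 2 of \cite{KGSA} state that
\begin{align}
\Gap(\widehat w)&\le \frac{16H_\nu D^{1+\nu}}{(8k)^{(1+\nu)/2}} &&\text{(exact oracle)},\label{K1}\\
\E[\Gap(\widehat w)]&\le \frac{32H_\nu D^{1+\nu}}{(8k)^{(1+\nu)/2}}+\frac{32\sigma D}{\sqrt{8k}}+\frac{2L_0D^2}{k} &&\text{(noisy oracle)}.\label{K2}
\end{align}
Their argument bounds the growth of the inverse stepsizes through nonlinear recurrences.

The closest later work is by Chakraborty, Rodomanov, Stich and Nedi\'c \cite{CRSN}, who note that some steps in \cite{KGSA} appear incomplete. They prove rates of the same order for three other stepsize rules, under a more general continuity condition. Their analysis compares the adaptive coefficient with a fixed one that appears only in the proof, an idea used in \cite{LYC} and made systematic in \cite{RJS}.

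We use that idea too, together with several other known ones. The prox inequalities are those of \cite{Nem}. Replacing H\"older continuity by a quadratic bound with a slack comes from \cite{Nes} and, for VIs, from \cite{Ston}. Bounding the regret by the accumulated error that also sets the stepsize is the principle of AdaHedge \cite{AdaHedge} and AdaFTRL \cite{OP}. The noise in the gap function is split as in \cite{EN}. What we add is the observation that, for UMP, the accumulated error satisfies the closed recursion \eqref{rec}, in which the stepsizes no longer appear.

\subsection{Contributions}
\begin{itemize}
\item We derive both convergence theorems for UMP from one elementary lemma, which is valid for arbitrary answers of the oracle.
\item For every $\nu\in[0,1]$ and every number of iterations $N\ge1$ we obtain
\[
\E[\Gap(\widehat w)]\le \frac{(3-\nu)H_\nu D^{1+\nu}}{N^{(1+\nu)/2}}+\frac{5\sigma D}{\sqrt N}+\frac{\E[L_0]D^2}{2N},
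\]
which improves each term of \eqref{K2}.
\item The proof of \eqref{K1} in \cite{KGSA} takes $k$ sufficiently large, although the statement omits this. We prove \eqref{K1} on an explicit range of $k$ that contains the range covered there, and show that some restriction is necessary.
\end{itemize}

\subsection{Paper Organization}
Sect.~\ref{s:pre} fixes the setting. Sect.~\ref{s:ump} recalls the method and contains the whole convergence proof, first for the exact oracle and then for the noisy one. Sect.~\ref{s:cmp} checks the constants against \eqref{K1} and \eqref{K2} and compares the proof with earlier ones.

\section{Preliminaries and Problem Statement}\label{s:pre}

The norm $\|\cdot\|$ is Euclidean and $|x|_+=\max\{0,x\}$. Let $Q\subset\mathbb R^n$ be nonempty, convex and compact, with diameter at most $D>0$. Let $g:Q\to\mathbb R^n$ be monotone and H\"older continuous: for some $\nu\in[0,1]$ and $H_\nu\ge0$,
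\begin{equation}\label{hold}
\langle g(x)-g(y),x-y\rangle\ge0,\qquad \|g(x)-g(y)\|\le H_\nu\|x-y\|^\nu\qquad\forall x,y\in Q,
\end{equation}
with $0^0=1$. (The constant $H_\nu$ is called $L_\nu$ in \cite{KGSA}. We keep the letter $L$ for the inverse stepsizes.) The Minty VI asks for $x^*\in Q$ with $\langle g(y),x^*-y\rangle\le0$ for all $y\in Q$, and the error of a point $x$ is measured by
\[
\Gap(x)=\max_{y\in Q}\langle g(y),x-y\rangle .
\]
For $w_0,\dots,w_{N-1}\in Q$ and $\widehat w=\frac1N\sum_{k=0}^{N-1}w_k$, monotonicity gives
\begin{equation}\label{gap}
\Gap(\widehat w)\le\max_{y\in Q}\frac1N\sum_{k=0}^{N-1}\langle g(w_k),w_k-y\rangle .
\end{equation}

Suppose that $L\ge0$ and that $z^+$ minimizes $\langle a,x\rangle+\frac L2\|x-z\|^2$ over $x\in Q$. The optimality condition $\langle a+L(z^+-z),y-z^+\rangle\ge0$ can be written as
\begin{equation}\label{prox}
2\langle a,z^+-y\rangle\le L\left(\|z-y\|^2-\|z^+-y\|^2-\|z-z^+\|^2\right)\qquad\forall y\in Q.
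\end{equation}

In the stochastic setting, a query at $x$ returns a random vector $g(x,\xi)$.

\begin{assumption}[Unbiased oracle with bounded variance]\label{as}
Each query uses a fresh independent sample $\xi$. There is $\sigma>0$ such that $\E_\xi[g(x,\xi)]=g(x)$ and $\E_\xi\|g(x,\xi)-g(x)\|^2\le\sigma^2$ for all $x\in Q$.
\end{assumption}

\section{Universal proximal mirror method}\label{s:ump}

Algorithm~\ref{alg} is Algorithm 1 of \cite{KGSA} when the oracle is exact, and Algorithm 2 of \cite{KGSA} when it is noisy. The initial coefficient there is $L_0=\|a_0\|$, and we also allow any fixed $L_0\ge0$. If $L_k=0$, the minimizers may be chosen by any fixed measurable rule.

\begin{algorithm}[ht]
\caption{UMP \cite{KGSA}.}\label{alg}
\textbf{Inputs:} $z_0\in Q$, $L_0\ge0$ and $D$.
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State $w_k=\arg\min_{x\in Q}\left(\langle a_k,x\rangle+\frac{L_k}2\|x-z_k\|^2\right)$, where $a_k$ is the oracle's answer at $z_k$,
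\State $z_{k+1}=\arg\min_{x\in Q}\left(\langle b_k,x\rangle+\frac{L_k}2\|x-z_k\|^2\right)$, where $b_k$ is the oracle's answer at $w_k$,
\State $e_k=2\langle b_k,w_k-z_{k+1}\rangle-L_k\|z_k-z_{k+1}\|^2$,
\State $L_{k+1}=L_k+\dfrac{|e_k|_+}{D^2+\|z_k-z_{k+1}\|^2}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We fix the number of iterations $N\ge1$ and write
\[
s_k=\|w_k-z_k\|,\qquad t_k=\|w_k-z_{k+1}\|,\qquad r=D/\sqrt N .
\]

\subsection{Analysis for deterministic setting}

The following lemma does not depend on how the vectors $a_k,b_k$ are produced, so it will serve in the stochastic setting as well.

\begin{lemma}\label{lem}
Suppose that numbers $M\ge0$ and $\delta_0,\dots,\delta_{N-1}\ge0$ satisfy
\begin{equation}\label{hyp}
2\|b_k-a_k\|\,t_k\le M(s_k^2+t_k^2)+\delta_k,\qquad 0\le k<N.
\end{equation}
Then, for every $y\in Q$,
\[
\sum_{k=0}^{N-1}\langle b_k,w_k-y\rangle\le D^2\max\left\{\frac{L_0}2,\,2M\right\}+\sum_{k=0}^{N-1}\delta_k .
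\]
\end{lemma}

\begin{proof}
Define the accumulated error by $S_0=L_0D^2/2$ and $S_{k+1}=S_k+|e_k|_+$. We show that $S_N$ lies between the two sides of the claim. The denominator in line 5 lies in $[D^2,2D^2]$, so
\begin{equation}\label{sand}
S_k/2\le D^2L_k\le S_k+S_0 .
\end{equation}

By \eqref{prox} for line 3,
\[
2\langle b_k,w_k-y\rangle\le e_k+L_k\left(\|z_k-y\|^2-\|z_{k+1}-y\|^2\right).
\]
Summing, and using $L_{k+1}\ge L_k$ and the upper bound in \eqref{sand}, we get
\begin{align*}
2\sum_{k=0}^{N-1}\langle b_k,w_k-y\rangle
&\le S_N-S_0+L_0\|z_0-y\|^2+\sum_{k=0}^{N-1}(L_{k+1}-L_k)\|z_{k+1}-y\|^2\\
&\le S_N-S_0+D^2L_N\le 2S_N .
\end{align*}

By \eqref{prox} for line 2, taken at the point $z_{k+1}$, and then by \eqref{hyp},
\[
e_k\le2\langle b_k-a_k,w_k-z_{k+1}\rangle-L_k(s_k^2+t_k^2)\le(M-L_k)(s_k^2+t_k^2)+\delta_k .
\]
Since $s_k^2+t_k^2\le2D^2$, the lower bound in \eqref{sand} gives
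\[
|e_k|_+\le 2D^2|M-L_k|_++\delta_k\le|2MD^2-S_k|_++\delta_k .
\]
Adding $S_k$ to both sides yields
\begin{equation}\label{rec}
S_{k+1}\le\max\{S_k,\,2MD^2\}+\delta_k .
\end{equation}
Hence $S_N\le\max\{S_0,2MD^2\}+\sum_{k=0}^{N-1}\delta_k$, by induction.
\end{proof}

It remains to choose $M$ and $\delta_k$. The inequality of arithmetic and geometric means, with weights $\frac\nu2,\frac{1-\nu}2,\frac12$, gives $2s_k^\nu r^{1-\nu}t_k\le\nu s_k^2+(1-\nu)r^2+t_k^2$. Multiplying by $H_\nu r^{\nu-1}$ and using \eqref{hold}, we find
\begin{equation}\label{amgm}
2\|g(w_k)-g(z_k)\|\,t_k\le H_\nu r^{\nu-1}(s_k^2+t_k^2)+(1-\nu)H_\nu r^{1+\nu}.
\end{equation}
For the exact oracle this is \eqref{hyp} with $M=H_\nu r^{\nu-1}$ and $\delta_k=(1-\nu)H_\nu r^{1+\nu}$. As $D^2/N=r^2$, Lemma~\ref{lem} and \eqref{gap} give
\[
\Gap(\widehat w)\le\max\left\{\tfrac12L_0r^2,\;2H_\nu r^{1+\nu}\right\}+(1-\nu)H_\nu r^{1+\nu}.
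\]
Each assertion of the following theorem can be read off from this inequality.

\begin{theorem}\label{t:det}
Let $g$ satisfy \eqref{hold} with $\nu\in[0,1]$, and let the oracle in Algorithm~\ref{alg} be exact. Then, for every $N\ge1$, the point $\widehat w=\frac1N\sum_{k=0}^{N-1}w_k$ satisfies
\[
\Gap(\widehat w)\le\frac{(3-\nu)H_\nu D^{1+\nu}}{N^{(1+\nu)/2}}+\frac{L_0D^2}{2N}.
\]
The last term can be omitted whenever
\begin{equation}\label{large}
L_0\le4H_\nu\left(N/D^2\right)^{(1-\nu)/2}.
\end{equation}
Moreover, for $\varepsilon>0$ we have $\Gap(\widehat w)\le\varepsilon$, at the cost of $2N$ oracle calls, as soon as
\[
N\ge D^2\max\left\{\left(\frac{(3-\nu)H_\nu}{\varepsilon}\right)^{\frac2{1+\nu}},\ \frac{L_0}{\varepsilon}\right\}.
\]
\end{theorem}

The method does not use $\nu$, so one may take the infimum of these bounds over all $\nu$ for which \eqref{hold} holds.

\subsection{Analysis for stochastic setting}

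Let $u_k=a_k-g(z_k)$ and $v_k=b_k-g(w_k)$. By Assumption~\ref{as}, the vectors $u_0,v_0,u_1,v_1,\dots$ are martingale differences with second moments at most $\sigma^2$, so they are orthogonal in $L^2$. Also, $w_k$ is determined before $v_k$ is sampled. Therefore
\begin{equation}\label{mart}
\E\|v_k-u_k\|^2\le2\sigma^2,\qquad
\E\Big\|\sum_{k=0}^{N-1}v_k\Big\|\le\sigma\sqrt N,\qquad
\E\langle v_k,z_0-w_k\rangle=0 .
\end{equation}

We have $\|b_k-a_k\|\le\|g(w_k)-g(z_k)\|+\|v_k-u_k\|$ and
\[
2\|v_k-u_k\|\,t_k\le\frac\sigma r\,t_k^2+\frac r\sigma\|v_k-u_k\|^2 .
\]
Adding the last inequality to \eqref{amgm} shows that \eqref{hyp} holds, for every realization of the samples, with
\[
M=H_\nu r^{\nu-1}+\frac\sigma r,\qquad
\delta_k=(1-\nu)H_\nu r^{1+\nu}+\frac r\sigma\|v_k-u_k\|^2 .
\]
In \eqref{gap}, write
\[
\langle g(w_k),w_k-y\rangle=\langle b_k,w_k-y\rangle+\langle v_k,y-z_0\rangle+\langle v_k,z_0-w_k\rangle .
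\]
Lemma~\ref{lem} and $\|y-z_0\|\le D$ then give a bound that does not involve $y$:
\[
\Gap(\widehat w)\le\frac{L_0r^2}2+2Mr^2+\frac1N\sum_{k=0}^{N-1}\delta_k
+\frac DN\Big\|\sum_{k=0}^{N-1}v_k\Big\|+\frac1N\sum_{k=0}^{N-1}\langle v_k,z_0-w_k\rangle .
\]
Taking expectations term by term with \eqref{mart},
\[
\E[\Gap(\widehat w)]\le\frac{\E[L_0]r^2}2+\left(2H_\nu r^{1+\nu}+2\sigma r\right)+\left((1-\nu)H_\nu r^{1+\nu}+2\sigma r\right)+\sigma r .
\]
This proves the main result.

\begin{theorem}\label{t:sto}
Let $g$ satisfy \eqref{hold} with $\nu\in[0,1]$, and let the oracle in Algorithm~\ref{alg} satisfy Assumption~\ref{as}. Then, for every $N\ge1$, the point $\widehat w=\frac1N\sum_{k=0}^{N-1}w_k$ satisfies
\[
\E[\Gap(\widehat w)]\le\frac{(3-\nu)H_\nu D^{1+\nu}}{N^{(1+\nu)/2}}+\frac{5\sigma D}{\sqrt N}+\frac{\E[L_0]D^2}{2N}.
\]
\end{theorem}

\section{Comparison with earlier results}\label{s:cmp}

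\subsection{The estimates}

Take $N=k+1$ with $k\ge1$. We have $5<32/\sqrt8$ and
\[
3-\nu\le2+(1-\nu)\ln8\le2\cdot8^{(1-\nu)/2}=16\cdot8^{-(1+\nu)/2}.
\]
So Theorem~\ref{t:sto} implies \eqref{K2} for every $k\ge1$. When $L_0=\|a_0\|$ is random, the symbol $L_0$ in \eqref{K2} is read as its mean, which is at most $\|g(z_0)\|+\sigma$.

In the same way, Theorem~\ref{t:det} implies \eqref{K1} under condition \eqref{large}. In \cite{KGSA}, estimate \eqref{K1} is deduced from the bound $L_{k+1}\le H_\nu(8k/D^2)^{(1-\nu)/2}$ of Lemma 2, whose proof takes $k$ sufficiently large. That bound forces \eqref{large}, because $L_0\le L_{k+1}$ and $\sqrt8<4$. Thus we cover every $k$ for which that lemma holds. For $\nu<1$ and $H_\nu>0$, condition \eqref{large} holds for all large $N$, and the term $L_0/\varepsilon$ in the iteration count is inactive for all small $\varepsilon$.

Two examples show that our departures from the printed statements are forced.

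\begin{example}[Estimate \eqref{K1} needs a restriction on $k$]
Let $Q=[0,D]$ with an integer $D\ge2$, let $g\equiv-1$, and let $z_0=0$, so that $L_0=\|a_0\|=1$. Then $w_k=z_{k+1}=\min\{k+1,D\}$ and $L_k=1$ for all $k$. For $N\ge D$,
\[
\Gap(\widehat w)=D-\widehat w=\left(1-\frac1D\right)\frac{L_0D^2}{2N}.
\]
Every $H_\nu>0$ is admissible in \eqref{hold}, so \eqref{K1} cannot hold unconditionally. The example also shows that the factor $\frac12$ in the last term of Theorems~\ref{t:det} and~\ref{t:sto} is the best possible.
\end{example}

\begin{example}[The average must be normalized]
The output is printed in \cite{KGSA} as $\frac1k\sum_{i=0}^kw_i$, and we have read it as $\frac1{k+1}\sum_{i=0}^kw_i$. Let $Q=[c,c+1]$, $g\equiv1$ and $z_0=c>0$. All $w_i$ equal $c$, so the printed expression has gap $c/k$. This exceeds both \eqref{K1} and \eqref{K2} when $c$ is large.
\end{example}

\subsection{The proofs}

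The argument in \cite{KGSA} maximizes a function of two variables to obtain a recurrence for $L_k^{2/(1-\nu)}$. With noise the maximizer is known only implicitly. This leads to two cases with different recurrences, which are merged by an induction based on the reverse Minkowski inequality. Sect.~\ref{s:ump} needs none of these steps, and the absence of the exponent $2/(1-\nu)$ lets it include $\nu=1$.

The route to the H\"older rate in \cite[Sects.~2--4]{CRSN} has four stages. The H\"older condition is converted into a family of $(\delta,L)$-continuity conditions. The one-step error is expressed through the next coefficient $L_{k+1}$. An implicit balance equation for $L_{k+1}$ is then used to bound this error by a remainder plus a multiple of $|\min\{L_{k+1},M\}-L_k|_+$, in our notation, and these terms telescope. Finally, the result is optimized over $M$ and over $\delta$.

Our proof shares with theirs the standard prox and martingale estimates. It does not pass to $L_{k+1}$ in the error term, and it uses neither a balance equation nor the telescoping of truncated increments. All that it needs from the stepsize rule is monotonicity and the crude bound \eqref{sand}. The single choice $r=D/\sqrt N$ serves for both the H\"older term and the noise. The rules in \cite{CRSN} differ from that of UMP, so the theorems there do not give \eqref{K1} or \eqref{K2}. In the other direction, our argument applies to the rule of \cite{CRSN} that is nearest to UMP.

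\begin{remark}
Let $L_0=0$, and replace the denominator in line 5 by any number in $[A,B]$, where $A>0$ and $B\ge2D^2$. Then \eqref{sand} becomes $S_k/B\le L_k\le S_k/A$, and \eqref{rec} holds with $MB$ in place of $2MD^2$. The bound of Lemma~\ref{lem} becomes
\[
\frac12\left(1+\frac{D^2}A\right)\Big(MB+\sum_{k=0}^{N-1}\delta_k\Big).
\]
Rule 1 of \cite{CRSN}, once solved for $L_{k+1}$, has the denominator $\widehat D^2+s_k^2+t_k^2$, where $\widehat D>0$ is an arbitrary estimate of the diameter. It is therefore covered with $A=\widehat D^2$ and $B=\widehat D^2+2D^2$. For $\widehat D=D$ we obtain Theorem~\ref{t:sto} for that rule, with the constants $4-\nu$ and $6$ in place of $3-\nu$ and $5$.
\end{remark}

\section{Conclusion}

The inverse stepsize of UMP is comparable to the error that the method has accumulated. As a result, this error can pass any level $2MD^2$ only through the slack terms $\delta_k$, which a method with the fixed coefficient $M$ would also pay. This observation gives the rate
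\[
\E[\Gap(\widehat w)]=O\left(\frac{H_\nu D^{1+\nu}}{N^{(1+\nu)/2}}+\frac{\sigma D}{\sqrt N}+\frac{\E[L_0]D^2}N\right)
\]
for all $\nu\in[0,1]$, together with its deterministic counterpart, with smaller constants than those stated in \cite{KGSA}.

\end{document}
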